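\documentclass[]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{Maximal Cliques in Polished Graphs: Optimal Growth in the Threshold and Few Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how many maximal cliques can remain after data polishing.
Uno et al.\ proved that a $k$-intersection polished graph on $n$ vertices has $O(n^k)$ of them.
Results of Fox et al.\ lower this to $\min\{3^{(k-1)/3}n^2,\ 4^{(k+4)(k-1)/2}n^{2-2^{1-k}}\}$.
We replace both bounds by $O(3^{k/3}n^{2-2^{1-k}}/k)$, with an absolute constant.
The base $3^{1/3}$ is optimal, since we construct polished graphs with $\Omega(3^{k/3}(n/k)^{3/2})$ maximal cliques.
For fixed $k$, we prove that only $O(\sum_{r=1}^k n^{2-2^{1-r}}/s^r)$ maximal cliques have size at least $s$.
This is $O(n)$ when $s=\Omega(n^{1/4})$, and that threshold is sharp for every $k\ge3$.
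We also give polished graphs with $\Omega(n^{17/10})$ maximal cliques for $k=3$ and $\Omega(n^{7/4})$ for $k=4$.
The exact exponent of $n$ for fixed $k\ge3$ remains open.
\end{abstract}

\section{Introduction}

Maximal cliques are natural candidates for clusters in a similarity graph, but there are often too many of them to list.
Uno, Maegawa, Nakahara, Hamuro, Yoshinaka and Tatsuta~\cite{uno} proposed to modify the graph before listing them.
Their {\em $k$-intersection polishing} joins two vertices exactly when their closed neighborhoods share at least $k$ vertices.
A graph is {\em polished} if this operation leaves it as it is.
Their main guarantee is that a polished graph on $n$ vertices has $O(n^k)$ maximal cliques.

In a polished graph, non-adjacent vertices have fewer than $k$ common neighbors.
Fox, Roughgarden, Seshadhri, Wei and Wein~\cite{fox} call graphs with this property {\em $k$-closed}.
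They bound the number of maximal cliques in such graphs by
\begin{equation}\label{old}
\min\bigl\{\,3^{(k-1)/3}n^2,\ \ 4^{(k+4)(k-1)/2}\,n^{2-2^{1-k}}\bigr\},
\end{equation}
and construct examples with $\Omega(2^{k/2}(n/k)^{3/2})$ maximal cliques.
We know of no better published bounds.
They leave three questions.
Is a factor $2^{\Theta(k^2)}$ needed to get below $n^2$?
What is the right exponential rate in $k$ for polished graphs?
How many of the cliques can be large?

In this paper we address all three.
Our upper bounds hold for every $k$-closed graph, and our examples are all polished, so each result applies to both classes.

\begin{itemize}
\item[1] There are $O(3^{k/3}n^{2-2^{1-k}}/k)$ maximal cliques, where the constant does not depend on $k$ (Theorem~\ref{main}).
This saves a factor of order at least $k$ in the first bound of (\ref{old}), and a factor $2^{\Theta(k^2)}$ in the second.
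\item[2] For $k\ge66$ and $n\ge3k$, some polished graphs have $\Omega(3^{k/3}(n/k)^{3/2})$ maximal cliques (Theorem~\ref{base}).
Thus the rate $3^{k/3}$ is exact.
\item[3] For fixed $k$, the number of maximal cliques of size at least $s$ is $O(\sum_{r=1}^k n^{2-2^{1-r}}/s^r)$ (Theorem~\ref{large}).
This is polynomially smaller than (\ref{old}) whenever $s=n^{\Omega(1)}$.
For $k\ge 3$, the worst-case number is $O(n)$ if and only if $s=\Omega(n^{1/4})$ (Corollary~\ref{linear} and Theorem~\ref{cubic}).
\item[4] The exponent $3/2$ is exceeded already for the smallest open thresholds: it is at least $17/10$ for $k=3$ and at least $7/4$ for $k=4$ (Theorems~\ref{three} and~\ref{four}).
\end{itemize}

Section 2 fixes the notation.
Sections 3 and 4 treat all maximal cliques and large maximal cliques, each giving an upper bound followed by an example.
Section 5 deals with small thresholds.
Section 6 discusses what is left open, and Section 7 concludes.

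\subsection{Related Works}

Moon and Moser~\cite{mm} showed that a graph on $n$ vertices has at most $3^{n/3}$ maximal cliques.
Their extremal graph is not polished.
By padding a complete multipartite graph with extra cliques, Uno et al.~\cite{uno} obtained polished graphs with $2^{\Omega(\sqrt n)}$ maximal cliques.
We use a more economical padding, which gives $3^{n/9}$.

For $2$-closed graphs the maximum is $\Theta(n^{3/2})$, by Eschen, Ho\`ang, Spinrad and Sritharan~\cite{eschen}.
From Fox et al.~\cite{fox} we take a vertex deletion recurrence, the induction on neighborhoods, and the idea of replacing the vertices of a sparse graph by cliques.
Behera, Husi\'c, Jain, Roughgarden and Seshadhri~\cite{behera} used a backtracking tree to get the bound $O(k2^kh)$, where $h$ is the number of non-edges.
We also count in terms of $h$, and our tree uses the pivot rule of Tomita, Tanaka and Takahashi~\cite{tomita}.

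Our examples draw on known algebraic constructions.
The sparse graph in Section 3 is a variant of the parabola constructions of Timmons and Verstra\"ete~\cite{tv,timmons}, and the lines in Section 4 are those of Wenger~\cite{wenger}.
Fischer and Matou\v{s}ek asked how many triangles a tripartite graph can have if no two parts span a $4$-cycle.
Coulter, Matthews and Timmons~\cite{cmt} attacked this question with planar polynomials.
Fang and Xu~\cite{fx} recently applied to it the polynomial $X^{q^2+1}-X^q-1$, which comes from the five-periodic recurrence of Lyness.
Our graph for $k=3$ is built from that method and that polynomial, and we claim no credit for it or for its number of triangles.
Our addition is the bound on common neighbors of non-adjacent vertices in different parts, which that question does not require.

\section{Preliminary}

Let $G=(V,E)$ be a simple graph with $n$ vertices.
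We write $N(v)$ for the set of neighbors of $v$, $N[v]$ for $N(v)\cup\{v\}$, and $G[U]$ for the subgraph induced by $U$.
A {\em non-neighbor} of $v$ is a vertex outside $N[v]$.
A {\em non-edge} is a pair of distinct non-adjacent vertices, and $h(G)$ is the number of non-edges.

Cliques are vertex sets.
Let $\mu(G)$ be the number of maximal cliques, and $\mu_s(G)$ the number of those with at least $s$ vertices.
The graph with no vertices has one maximal clique, the empty set.
The bound $\mu(G)\le3^{n/3}$ of~\cite{mm} then holds for all $n\ge0$.

We say that $G$ is {\em $k$-polished} (short for $k$-intersection polished) if, for all distinct $u$ and $v$,
\[
 \{u,v\}\in E \iff |N[u]\cap N[v]|\ge k .
\]
It is {\em $k$-closed} if the ends of every non-edge have at most $k-1$ common neighbors.
We assume $k\ge1$, except that it is convenient to call graphs without non-edges $0$-closed.

Every $k$-polished graph is $k$-closed.
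A $k$-closed graph is $k$-polished if each of its edges lies in a clique of size $k$.
Adding isolated vertices preserves both properties, so it suffices to construct examples with at most $n$ vertices.

\begin{property}\label{basic}
Let $G$ be $k$-closed.
Then each $G[N(v)]$ is $(k-1)$-closed, and $\sum_v h(G[N(v)])\le(k-1)h(G)$.
Two distinct maximal cliques share at most $k-1$ vertices.
\end{property}

\proof
The ends of a non-edge in $N(v)$ have $v$ as a further common neighbor.
A non-edge lies in $N(v)$ for at most $k-1$ vertices $v$.
The union of two distinct maximal cliques contains a non-edge, and every shared vertex is a common neighbor of its ends.
\qed

\section{Number of Maximal Cliques}

We prove two bounds, one useful when there are few non-edges and one when there are many, and then combine them.
The first applies the recurrence of~\cite{fox} in a random order.

\begin{property}\label{random}
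If $G$ is $k$-closed and has $h$ non-edges, then
$\mu(G)\le 1+5\cdot3^{k/3}h/(k+1)$.
\end{property}

\proof
Fix a vertex $v$.
The map $K\mapsto K\setminus\{v\}$ is injective on maximal cliques.
Suppose that $K\setminus\{v\}$ is not maximal in $G-v$.
Then $v\in K$, and some non-neighbor $u$ of $v$ is adjacent to all of $K\setminus\{v\}$.
The clique $K\setminus\{v\}$ is maximal in $G[N(v)]$, hence also in $G[N(u)\cap N(v)]$.
The Moon--Moser bound gives
\[
 \mu(G)\le\mu(G-v)+\sum_{u\notin N[v]}3^{|N(u)\cap N(v)|/3}.
\]

Now delete all vertices in a uniformly random order.
For a non-edge $e$, let $Y_e$ be the number of common neighbors of its ends that are still present when the first end is deleted.
Iterating the inequality yields $\mu(G)\le1+\sum_e3^{Y_e/3}$.

Suppose that the ends of $e$ have $c$ common neighbors.
If $Y_e=j$, then position $c-j+1$ among these $c+2$ vertices is occupied by an end of $e$.
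Thus $\Pr[Y_e=j]\le2/(c+2)$, and
\[
 \mathbb{E}\,3^{Y_e/3}\le\frac{2}{c+2}\sum_{j=0}^{c}3^{j/3}.
\]
The right side is twice the average of $0,1,3^{1/3},\dots,3^{c/3}$, so it increases with $c$.
Since $c\le k-1$, it is at most
\[
 \frac{2}{k+1}\cdot\frac{3^{k/3}}{3^{1/3}-1}\le\frac{5\cdot3^{k/3}}{k+1}.
\]
Taking expectations in the bound for $\mu(G)$ completes the proof.
\qed

\begin{property}\label{tree}
If $G$ is $k$-closed and has $h\ge1$ non-edges, then
\[
 \mu(G)\le4\sum_{j=0}^{k}k^{k-j+1}h^{1-2^{-j}}.
\]
\end{property}

\proof
We build a rooted tree.
Each node is a pair $(S,P)$, where $S$ is a clique and every vertex of $P$ is adjacent to all of $S$.
The root is $(\emptyset,V)$.
Write $h(P)=h(G[P])$.
A node with $h(P)=0$ is a leaf.
Otherwise choose $p\in P$ with the fewest non-neighbors in $P$, say $d$ of them.
List $p$ and these non-neighbors as $v_1,\dots,v_{d+1}$.
The children of $(S,P)$ are
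\[
 \bigl(S\cup\{v_i\},\ (P\cap N(v_i))\setminus\{v_1,\dots,v_{i-1}\}\bigr),
 \qquad 1\le i\le d+1 .
\]
We have $|P|\ge d+1$, so $2h(P)\ge d(d+1)$.
Together with $h(P)\ge1$, this shows that the number of children is at most $2\sqrt{h(P)}$.

Let $K$ be a maximal clique with $S\subseteq K\subseteq S\cup P$, as holds at the root.
If $(S,P)$ is not a leaf, then $K$ contains some $v_i$, since otherwise $p$ could be added to $K$.
The child given by the least such $i$ satisfies the same inclusions.
At a leaf, $S\cup P$ is a clique and so equals $K$.
Hence $\mu(G)$ is at most the number of nodes.

A node at depth $j$ has $|S|=j$.
Distinct nodes at that depth have distinct sets $S$: where their paths from the root separate, one path puts some $v_i$ into $S$ and the other discards $v_i$.
If a non-edge lies in $P$, then $S$ consists of common neighbors of its ends.
Therefore
\[
 \sum_{(S,P)\text{ at depth }j}h(P)\le\binom{k-1}{j}h .
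\]
In particular, every node at depth $k$ is a leaf.

Let $t_j$ be the number of nodes at depth $j$.
For $j<k$ we have $\binom{k-1}{j}\le k^{k-1-j}$, so the Cauchy--Schwarz inequality gives
\[
 t_{j+1}\le2\sqrt{t_j\,k^{k-1-j}\,h}.
\]
Starting from $t_0=1$, induction yields $t_j\le4k^{k-j+1}h^{1-2^{-j}}$.
\qed

\begin{theorem}\label{main}
There is an absolute constant $C$ such that every $k$-closed graph $G$ with $h$ non-edges satisfies
\[
 \mu(G)\le1+C\,\frac{3^{k/3}}{k}\,h^{1-2^{-k}}.
\]
In particular, a $k$-polished graph on $n$ vertices has $O(3^{k/3}n^{2-2^{1-k}}/k)$ maximal cliques, uniformly in $k$ and $n$.
\end{theorem}

\proof
We may assume $h\ge1$.
Put $T=h^{2^{-k}}$.
If $T\le2$, then $h\le2h^{1-2^{-k}}$, and Property~\ref{random} gives the bound.

Suppose that $T>2$.
For $j=k-i$ we have
\[
 h^{1-2^{-j}}=h^{1-2^{-k}}\,T^{1-2^i}\le h^{1-2^{-k}}\,2^{1-2^i}.
\]
Also $(k/3)^{i+2}/(i+2)!\le e^{k/3}\le3^{k/3}$.
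Property~\ref{tree} now gives
\[
 \mu(G)\le8h^{1-2^{-k}}\sum_{i=0}^{k}\frac{k^{i+1}}{2^{2^i}}
 \le8\,\frac{3^{k/3}}{k}\,h^{1-2^{-k}}\sum_{i=0}^{\infty}\frac{3^{i+2}(i+2)!}{2^{2^i}},
\]
and the last series converges.
The second statement follows because $h\le n^2$ and $3^{k/3}/k$ is bounded away from zero.
\qed

\medskip
For fixed $k$, the term $j=k$ dominates the sum in Property~\ref{tree}.
So the exponential factor is needed only in lower order terms.

\begin{corollary}
For fixed $k$ and $n\to\infty$, a $k$-polished graph has at most $(4k+o(1))\,n^{2-2^{1-k}}$ maximal cliques.
\end{corollary}

The complete $\ell$-partite graph with parts of size three is $(3\ell-2)$-closed, and has $3\ell$ non-edges and $3^\ell$ maximal cliques.
Hence the factor $3^{k/3}/k$ in the first statement of Theorem~\ref{main} is optimal up to a constant.
However, that graph is not polished.
We next show that polishing does not lower the exponential rate.

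\begin{property}\label{gadget}
For $k\ge66$, there is a $k$-polished graph $H$ with $3k$ vertices and at least $3^{k/3}$ maximal cliques.
\end{property}

\proof
Let $\ell=\lceil k/3\rceil$, $b=k-\ell$ and $I=\{0,\dots,\ell-1\}$.
Since $k\ge66$, we have $b\ge8\lceil\log_2\ell\rceil+4$.
Make a list of $b$ functions $g:I\to\Z_3$ as follows.
For each of the $\lceil\log_2\ell\rceil$ binary digits, take four copies of the function giving that digit and four copies of its negative.
Fill the rest of the list with zero functions.
For $i\ne i'$, the difference $g(i)-g(i')$ takes each value of $\Z_3$ at least four times along the list.

Adding each of the three constants to each entry gives $3b$ functions $\varphi$, which we call {\em labels}.
Repeated functions count as different labels.
For all $i\ne i'$ in $I$ and $j,j'\in\Z_3$:
\begin{itemize}
\item exactly $b$ labels satisfy $\varphi(i)=j$;
\item at least four labels satisfy both $\varphi(i)=j$ and $\varphi(i')=j'$.
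\end{itemize}

The graph $H$ has four {\em blocks}: $A_j=\{j\}\times I$ for $j=0,1,2$, and the set $A_3$ of labels.
Join $(j,i)$ to $(j',i')$ when $i\ne i'$.
Join $\varphi$ to $(j,i)$ when $\varphi(i)=j$.
Join any two labels.
Each block is a clique, and there are $3\ell+3b=3k$ vertices.
The following table covers all pairs, and shows that $H$ is $k$-polished.
\[
\begin{array}{|l|c|l|}\hline
\text{pair }u,v & \text{edge} & |N[u]\cap N[v]|\\ \hline
(j,i),\ (j',i)\ \text{ with } j\ne j' & \text{no} & 3\ell-3\le k-1\\
\varphi,\ (j,i)\ \text{ with } \varphi(i)\ne j & \text{no} & b+\ell-1=k-1\\
\varphi,\ (j,i)\ \text{ with } \varphi(i)=j & \text{yes} & b+\ell=k\\
(j,i),\ (j',i')\ \text{ with } i\ne i' & \text{yes} & \text{at least } 2+3(\ell-2)+4\ge k\\
\text{two labels} & \text{yes} & \text{at least } 3b\ge k\\ \hline
\end{array}
\]
Every function $\psi:I\to\Z_3$ gives a clique $K_\psi=\{(\psi(i),i)\mid i\in I\}$.
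The union of two of these contains a non-edge, so they extend to $3^\ell$ distinct maximal cliques.
\qed

\medskip
To use many copies of $H$, we need a sparse graph along which they can share blocks.

\begin{property}\label{frame}
Let $p>8$ be a prime and $m=\lfloor p/8\rfloor$.
There is a $4$-partite graph $\Phi$ with parts of size $p^2$ whose edges are partitioned into $mp^2$ copies of $K_4$, such that:
\begin{itemize}
\item[(a)] two vertices in different parts have at most one common neighbor in each other part;
\item[(b)] two vertices in the same part have at most one common neighbor in total.
\end{itemize}
\end{property}

\proof
The parts, numbered $0$ to $3$, are copies of $\F_p^2$.
For $x,y\in\F_p$ and $t\in\{1,\dots,m\}$, place a $K_4$ whose vertex in part $j$ is $(x+jt,\ y+jt^2+2mj^2t)$.
An edge from part $i$ to part $j$ then has difference
\[
 (j-i)\bigl(t,\ t^2+2m(i+j)t\bigr).
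\]
The edge determines its parameter $t$, and then $x$ and $y$.
So these copies of $K_4$ are edge-disjoint.

For (a), take two paths with the same ends that visit the parts $i,l,j$ in this order.
Let their edges have parameters $(t,t')$ and $(\tau,\tau')$.
The first coordinate gives $(l-i)(t-\tau)=-(j-l)(t'-\tau')$, and we call this value $d$.
The second coordinate gives
\[
 d\,\bigl(t+\tau-t'-\tau'+2m(i-j)\bigr)=0 \quad\text{in }\F_p .
\]
As an integer, the second factor has absolute value between $2$ and $8m-2$.
Hence $d=0$, and the paths coincide.

For (b), let two vertices of part $i$ be joined to a vertex of part $l$ with parameters $t$ and $t'$.
Their difference is
\[
 (l-i)(t-t')\bigl(1,\ t+t'+2m(i+l)\bigr),
\]
so $t\ne t'$.
The ratio of the coordinates determines the integer $t+t'+2ml$, which lies in $[2,8m]$.
As $2\le t+t'\le2m$, this determines $l$ and $t+t'$.
The first coordinate then determines $t-t'$, and hence the common neighbor.
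\qed

\begin{theorem}\label{base}
For all $k\ge66$ and $n\ge3k$, there is a $k$-polished graph on $n$ vertices with $\Omega(3^{k/3}(n/k)^{3/2})$ maximal cliques, where the constant is absolute.
\end{theorem}

\proof
If $n/(3k)<256$, the graph $H$ suffices.
Otherwise choose a prime $p$ with $\frac12\sqrt{n/(3k)}\le p\le\sqrt{n/(3k)}$.
Replace each vertex in part $j$ of $\Phi$ by a copy of the block $A_j$.
Put a copy of $H$ on the four blocks of each of the $mp^2$ copies of $K_4$.
The resulting graph $G$ has $3kp^2\le n$ vertices.
Each copy of $H$ is induced, and two copies share at most one block.

Every edge $\{u,v\}$ lies in a copy of $H$, so $|N[u]\cap N[v]|\ge k$.
Now let $\{u,v\}$ be a non-edge.
Its ends lie in different blocks.
If these blocks are adjacent in $\Phi$, then by (a) all common neighbors of $u$ and $v$ lie in the copy of $H$ containing both.
So there are at most $k-1$ of them.

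If the blocks are not adjacent, then by (a) and (b) the common neighbors lie in at most two blocks, and these belong to different parts.
If neither is a copy of $A_3$, there are at most $2\ell\le k-1$ common neighbors.
If one is a copy of $A_3$, then $u$ is not a label.
It has $b$ neighbors in that block and at most $\ell-1$ in the other, so again there are at most $k-1$.
Thus $G$ is $k$-polished.

In each copy of $H$, consider the cliques $K_\psi$ with $\psi$ non-constant.
Such a clique meets at least two blocks, so by (a) any clique containing it stays in that copy.
Hence no maximal clique of $G$ contains two of them, whether from the same copy or from different copies.
We obtain $\mu(G)\ge(3^\ell-3)\,mp^2=\Omega(3^{k/3}(n/k)^{3/2})$.
\qed

\section{Number of Large Maximal Cliques}

In clustering one often reports only the cliques above a given size.
We show that these are far fewer than Theorem~\ref{main} suggests.

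\begin{property}\label{cover}
A $k$-closed graph with $h$ non-edges has a maximal clique $Q$ with $|V\setminus Q|\le\sqrt{8kh}$.
\end{property}

\proof
It suffices to find any clique that misses so few vertices.
If $n<2k$, delete one end of each non-edge.
This removes at most $\min\{h,2k\}\le\sqrt{2kh}$ vertices.

If $n\ge2k$, take the vertices with at most $(n-k)/2$ non-neighbors.
Two non-adjacent such vertices would have at least $k$ common neighbors, so this set is a clique.
Every other vertex has more than $n/4$ non-neighbors.
Their number is therefore at most $\min\{n,8h/n\}\le\sqrt{8h}$.
\qed

\begin{theorem}\label{large}
Let $G$ be a $k$-closed graph with $h$ non-edges, and let $s\ge k$.
Then
\[
 \mu_s(G)\le\sum_{r=0}^{k}\Bigl(\frac{3k}{s-k+1}\Bigr)^{r}h^{1-2^{-r}},
\]
where the term $r=0$ is read as $1$.
\end{theorem}

\proof
We use induction on $k\ge0$.
If $k=0$ or $h=0$, there is only one maximal clique.
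Otherwise put $\sigma=s-k+1$, take $Q$ from Property~\ref{cover}, and let $X=V\setminus Q$.
By Property~\ref{basic}, every maximal clique $K\ne Q$ of size at least $s$ has at least $\sigma$ vertices in $X$.
For $v\in K$, the clique $K\setminus\{v\}$ is maximal in $G[N(v)]$.
Hence
\[
 \mu_s(G)\le1+\frac1\sigma\sum_{v\in X}\mu_{s-1}(G[N(v)]).
\]
The graph $G[N(v)]$ is $(k-1)$-closed, and lowering both $s$ and $k$ by one keeps $\sigma$.
With $h_v=h(G[N(v)])$, the induction hypothesis gives
\[
 \mu_s(G)\le1+\frac1\sigma\sum_{r=0}^{k-1}\Bigl(\frac{3k}{\sigma}\Bigr)^{r}\sum_{v\in X}h_v^{1-2^{-r}}.
\]
We have $\sum_vh_v\le kh$ and $|X|\le3k\sqrt h$.
By concavity,
\[
 \sum_{v\in X}h_v^{1-2^{-r}}\le|X|^{2^{-r}}(kh)^{1-2^{-r}}\le3k\,h^{1-2^{-r-1}} .
\]
This also holds for $r=0$, where the left side is $|X|$.
Substituting it proves the theorem.
\qed

\begin{corollary}\label{linear}
Fix $k\ge2$, and let $G$ be a $k$-polished graph on $n$ vertices.
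For $1\le s\le n$,
\[
 \mu_s(G)=O\Bigl(\frac ns+\frac{n^{3/2}}{s^2}+\frac{n^{7/4}}{s^3}+\dots+\frac{n^{2-2^{1-k}}}{s^k}\Bigr).
\]
In particular, $\mu_s(G)=O(n)$ when $s=\Omega(n^{1/4})$.
Moreover, the sum of the sizes of all maximal cliques is $O(n^{2-2^{1-k}})$.
\end{corollary}

\proof
Use Theorem~\ref{large} for $s\ge2k$ and Theorem~\ref{main} for $s<2k$.
The second statement holds because $2-2^{1-r}-r/4\le1$ for every integer $r\ge1$.
The sum of the sizes equals $\sum_{s=1}^n\mu_s(G)$, which is $O(n\log n+n^{2-2^{1-k}})$.
\qed

\medskip
The size $n^{1/4}$ cannot be lowered.

\begin{theorem}\label{cubic}
For $3\le k\le s\le n^{1/4}/2$, there is a $k$-polished graph $G$ on $n$ vertices with
$\mu_s(G)\ge\frac{n}{16}\,(n/s^4)^{1/3}$.
\end{theorem}

\proof
Choose a prime $q$ with $\frac12(n/s)^{1/3}\le q\le(n/s)^{1/3}$.
Then $q\ge s$.
Take $A\subseteq\F_q$ of size $s$, and let $V=A\times\F_q^3$.
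Join two vertices when their difference is a nonzero multiple of $\nu(t)=(1,t,t^2,t^3)$ for some $t\in\F_q$.

Any four or fewer distinct vectors $\nu(t)$ are linearly independent.
Thus every triangle, and hence every clique, lies on a line with some direction $\nu(t)$.
There are $q^4$ such lines, and each meets $V$ in a maximal clique of size $s\ge k$.
The difference of two non-adjacent vertices has at most one expression $a\nu(t)+a'\nu(t')$, up to the order of the terms.
So they have at most two common neighbors.
Hence $G$ is $k$-polished, and $\mu_s(G)=q^4\ge(n/s)^{4/3}/16$.
\qed

\section{Polished Graphs for Small Thresholds}

We begin with $k=3$.
Let $q$ be an odd prime and $L=\F_{q^5}$.
For $x\in L$ write $x_i=x^{q^i}$, with indices modulo $5$.
Define
\[
 F(x)=x_1x_4-x_0,\qquad B(x,y)=x_1y_4+x_4y_1 ,
\]
so that $F(x+y)=F(x)+F(y)+B(x,y)$.
The polynomial used by Fang and Xu~\cite{fx} agrees on $L$ with $(F(x)-1)^q$.
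In the next property, (a) and (b) belong to the known construction and are proved for completeness.
Part (c) is what makes the graph polished.

\begin{property}\label{lyness}
\begin{itemize}
\item[(a)] If $x\ne0$, the map $y\mapsto B(x,y)$ is injective.
\item[(b)] The equation $F(x)=1$ has at least $q^2+1$ solutions in $L$.
\item[(c)] For $c\ne1$, the equation $F(x)=c$ has at most two solutions in $L$.
\end{itemize}
\end{property}

\proof
(a) The map is additive.
If $B(x,tx)=0$, then $t_4=-t_1$, that is, $t^{q^3}=-t$.
Applying this five times gives $t=-t$, so $t=0$.

(b) An element $\theta\in L\setminus\F_q$ has five distinct conjugates.
Write $[ij]=\theta_i-\theta_j$, and define $x=x_0$ by the first formula below.
The other two follow from it.
\[
 x_0=\frac{[41][23]}{[24][13]},\qquad
 x_1=\frac{[02][34]}{[30][24]},\qquad
 x_4=\frac{[30][12]}{[13][02]} .
\]
The identity $[13][24]=[12][34]+[14][23]$ gives $x_1x_4=1+x_0$.

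Suppose that $\theta$ and $\eta$ give the same $x$.
Let $g\in\mathrm{PGL}_2(L)$ send $\theta_i$ to $\eta_i$ for $i=1,2,3$.
Up to sign, $x_0$ is a cross-ratio of $\theta_1,\dots,\theta_4$, and $x_4$ is one of $\theta_0,\dots,\theta_3$.
So $g$ sends $\theta_i$ to $\eta_i$ for all five $i$.
Raising the coefficients of $g$ to the power $q$ gives a map with the same property, so $g\in\mathrm{PGL}_2(\F_q)$.
Each $x$ thus arises from at most $q^3-q$ elements $\theta$, and $(q^5-q)/(q^3-q)=q^2+1$.

(c) A solution satisfies $x_{i-1}x_{i+1}=x_i+c_i$ for all $i$.
We evaluate $x_1x_3x_4$ in two ways:
\begin{align*}
 (x_4x_1)x_3&=(x_0+c_0)x_3=x_4+c_4+c_0x_3,\\
 (x_1x_3)x_4&=(x_2+c_2)x_4=x_3+c_3+c_2x_4 .
\end{align*}
Hence $(c_0-1)x_3-(c_2-1)x_4=c_3-c_4$.
The difference $y$ of two solutions therefore satisfies $(c_0-1)y_3=(c_2-1)y_4$, and both coefficients are nonzero.
The ratio $t$ of two such nonzero differences has $t_3=t_4$, so $t\in\F_q$.
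All solutions thus lie on one line $\{x+ty\mid t\in\F_q\}$ with $y\ne0$.
On this line, $F-c$ is a quadratic polynomial in $t$ with leading coefficient $y_1y_4\ne0$.
It has at most two roots.
\qed

\begin{theorem}\label{three}
There are $3$-polished graphs on $n$ vertices with $\Omega(n^{17/10})$ maximal cliques.
\end{theorem}

\proof
Let $\varepsilon_0=1$ and $\varepsilon_1=\varepsilon_2=0$.
For $i\in\Z_3$, put $f_i(w,w')=F(w)+B(w,w')-\varepsilon_i$.
Then
\begin{equation}\label{cycle}
 f_i(w,w')+f_{i+1}(w',w'')+f_{i+2}(w'',w)=F(w+w'+w'')-1 .
\end{equation}
On the vertex set $\Z_3\times L\times L$, join $(i,w,z)$ to $(i+1,w',z')$ when $z'-z=f_i(w,w')$.

Take distinct vertices $(i,w,z)$ and $(i,\tilde w,\tilde z)$.
If $w=\tilde w$, they have no common neighbor.
Otherwise, a common neighbor $(j,w',z')$ in a given part $j$ has a prescribed value of $B(w-\tilde w,w')$.
By (a), there is at most one in each of the two other parts.

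Now take $(i,w,z)$ and $(i+1,w',z')$.
By (\ref{cycle}), their common neighbors correspond bijectively to the solutions $w''$ of
\[
 F(w+w'+w'')=1+f_i(w,w')-(z'-z).
\]
A non-edge has at most two common neighbors by (c), and an edge has at least $q^2+1$ by (b).
So the graph is $3$-polished.

The graph has $3q^{10}$ vertices, and $q^{15}$ edges between any two parts.
It therefore has more than $q^{17}$ triangles, and all are maximal because it is tripartite.
Take the largest prime $q$ with $3q^{10}\le n$.
\qed

\medskip
For $k=4$ we use the Ree group $R={}^2G_2(q)$, where $q\ge27$ is an odd power of $3$.
We need the following standard facts~\cite{ward,kleidman}.
\begin{itemize}
\item[R1] The order of $R$ is $q^3(q^3+1)(q-1)$.
Its Sylow $2$-subgroups are elementary abelian of order $8$, and their normalizers have order $168$.
\item[R2] All involutions are conjugate.
The centralizer of an involution $t$ is $\langle t\rangle\times\mathrm{PSL}_2(q)$.
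\item[R3] Every element of prime order at least $5$ has an abelian centralizer.
\end{itemize}

\begin{theorem}\label{four}
There are $4$-polished graphs on $n$ vertices with $\Omega(n^{7/4})$ maximal cliques.
\end{theorem}

\proof
Take the involutions of $R$ as vertices, and join two of them when they commute.
By R1 and R2, there are $q^2(q^2-q+1)$ vertices.
A clique generates a $2$-group.
So the maximal cliques are the sets of seven involutions in the Sylow $2$-subgroups, and their number is $|R|/168=\Theta(q^7)$.
Since every edge lies in a clique of size seven, it remains to show that the graph is $4$-closed.

Let $u$ and $v$ be non-commuting involutions with a common neighbor $t$.
The order of $uv$ exceeds $2$, and by R1 it is not divisible by $4$.
So some power $x$ of $uv$ has odd prime order, and $uxu=x^{-1}$.
Both $u$ and $x$ lie in $\langle t\rangle\times\mathrm{PSL}_2(q)$.
Hence $x$ lies in $\mathrm{PSL}_2(q)$ and is conjugate to its inverse there.
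This is impossible for an element of order $3$, because such an element is unipotent and $-1$ is not a square in $\F_q$.

By R3, the centralizer of $x$ is therefore abelian.
It contains all common neighbors of $u$ and $v$, so these generate an elementary abelian $2$-group $A$.
The involution $u$ centralizes $A$, but it is not in $A$ since it inverts $x$.
Then R1 gives $2|A|\le8$, so there are at most three common neighbors.
Take the largest admissible $q$ with $q^4\le n$.
\qed

\medskip
Adding a vertex adjacent to all others turns a $k$-polished graph without isolated vertices into a $(k+1)$-polished graph with the same number of maximal cliques.
So Theorem~\ref{four} extends to every fixed $k\ge4$.

\section{Discussion}

Let $M(n,k)$ be the largest number of maximal cliques in a $k$-polished graph on $n$ vertices.
Theorems~\ref{main} and~\ref{base} give $M(n,k)=3^{k/3+o(k)}$ whenever $3k\le n\le2^{o(k)}$.
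When $n=O(k)$, the two bounds differ only by a factor $O(k)$.

For fixed $k$, we have not lowered the exponent $2-2^{1-k}$ of~\cite{fox} for the total count.
Our gains there are in the coefficient, and in the number of large cliques.
The exponent of $M(n,3)$ lies between $17/10$ and $7/4$, and that of $M(n,4)$ lies between $7/4$ and $15/8$.
The problem of Fox et al.\ to determine these exponents remains open.
We also do not know whether Corollary~\ref{linear} is tight for every $s$.

\section{Conclusion}

We improved the bound on the number of maximal cliques in a $k$-intersection polished graph to $O(3^{k/3}n^{2-2^{1-k}}/k)$, and showed that its exponential rate in $k$ is optimal.
We proved stronger bounds for large cliques, and found that $n^{1/4}$ is the size from which only linearly many can occur.
We also raised the lower bounds for the thresholds $3$ and $4$.
The natural next step is to decide whether $M(n,3)$ has order $n^{7/4}$.

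\end{document}
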